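# Sharp Extension Theorems for Lipschitz Pseudomonotone Operators on Bounded Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for subgradient extragradient methods often require the operator to be Lipschitz continuous and pseudomonotone on the whole Hilbert space, while applications supply these properties only on or near the feasible set $C$. We study when this gap can be closed by extending the operator. If $C$ is bounded, closed and convex, and $A$ is pseudomonotone and $L$-Lipschitz on the $\delta$-neighbourhood of $C$, an explicit formula extends $A|_C$ to a pseudomonotone operator on the whole space, with Lipschitz constant at most $L+\sup_C\|A\|/\delta+\varepsilon$ for any prescribed $\varepsilon>0$. If $A$ is Lipschitz and pseudomonotone only on $C$, and $C$ is a uniformly convex body of power type $p$, there is a $\theta$-Hölder pseudomonotone extension for every $\theta<1/p$. The value $\theta=1/p$ is reached when $\|A\|$ is bounded away from zero on the boundary. In dimension at least three these results are sharp: the coefficient of $1/\delta$ and the exponent $1/p$ cannot be improved in general, and boundedness cannot be dropped. Moreover, a single segment in the boundary of a convex body can rule out even a continuous extension.

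**Key words:** Pseudomonotone mapping; extension theorem; uniformly convex set; subgradient extragradient method; fractional programming.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The variational inequality (VI) associated with an operator $A$ asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

Only the values of $A$ on $C$ enter this problem. However, the methods of Tseng [14] and of Censor, Gibali and Reich [4] save a projection by letting the iterates leave $C$. Their descendants are therefore often analysed under hypotheses imposed on all of $H$; see [11] for a recent instance.

The work of Thong and Vuong [13] shows why this matters. Their convergence theorem assumes that $A$ is Lipschitz continuous and pseudomonotone on $H$. Their motivating application is fractional programming, where $A$ has a pole along a hyperplane. Following Boţ, Csetnek and Vuong [3], they note that for bounded $C$ the Lipschitz condition can be restricted to a neighbourhood of $C$ of width $\operatorname{diam}C$ [13, Remark 3.2]. Such a neighbourhood may still contain the pole. This leads to a basic question:

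*Is a Lipschitz pseudomonotone operator on $C$ the restriction of a Lipschitz pseudomonotone operator on $H$? If not, how much regularity can an extension retain?*

Lipschitz maps extend with the same constant by the Kirszbraun–Valentine theorem [15]. Monotone maps have maximal monotone extensions [10], which may be multivalued. The two properties cannot always be kept together with the same constant [12], and a similar obstruction exists for smooth convex functions on convex sets [7]. Positive results for convex functions are given in [1, 17], and maximal multivalued pseudomonotone operators are studied in [8].

The closest earlier work is that of De Bernardi and Veselý [6] on quasiconvex *functions*. They show that uniform convexity of the domain permits uniformly continuous quasiconvex extensions, although Lipschitz ones may not exist. Their arguments use sublevel sets, which a pseudomonotone operator does not have. Pseudomonotonicity is also destroyed by sums, so the usual device of adding a large convex penalty does not apply directly. We know of no earlier Lipschitz or Hölder extension theorem for pseudomonotone operators.

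For bounded $C$, the answer depends on whether $A$ is available slightly beyond $C$. If it is Lipschitz and pseudomonotone on some uniform neighbourhood, however thin, then a global Lipschitz pseudomonotone extension exists (Theorem 3.1). The key fact is that the rescaled operator $\|A\|^2A$ can be added to a suitable penalty without losing pseudomonotonicity. If $A$ is given only on a convex body $C$, the attainable regularity is governed by the shape of $C$. In dimension at least three, the critical Hölder exponent is the reciprocal of the best power type of uniform convexity (Theorems 4.1 and 5.2, Corollary 5.1). It is $1/2$ for a ball, while on a cube a continuous extension need not exist. None of the upper bounds depends on the dimension.

Section 2 collects the tools. Section 3 treats Lipschitz extensions and Section 4 treats Hölder extensions. Section 5 proves sharpness and discusses two examples, and Section 6 lists what remains open.

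## 2 Preliminaries

We write $P_C$ for the metric projection, $d_C$ for the distance function, $C_\delta=\{z:d_C(z)\le\delta\}$, and $\mathbb B(x,r)$ for a closed ball. A *convex body* is a bounded closed convex set with nonempty interior. A *unit normal* to $C$ at $x\in C$ is a unit vector $n$ with $\langle n,y-x\rangle\le0$ for all $y\in C$.

**Definition 2.1.** ([9]) *An operator $A:D\to H$ is pseudomonotone on $D$ if*

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0\quad\forall x,y\in D.$$

*It is quasimonotone if the same conclusion is required only when $\langle Ax,y-x\rangle>0$.*

Interchanging $x$ and $y$ shows that pseudomonotonicity is equivalent to

$$\langle Ax,y-x\rangle>0\ \Longrightarrow\ \langle Ay,y-x\rangle>0.\tag{2}$$

Both notions are invariant under multiplication by an arbitrary positive scalar function.

**Definition 2.2.** *A convex body $C$ is uniformly convex of power type $p$ if there is $\kappa>0$ such that*

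$$\langle n,x-y\rangle\ge\kappa\|x-y\|^p\tag{3}$$

*for all $x,y\in C$ and every unit normal $n$ at $x$.*

Up to the value of $\kappa$, this is the usual condition $\mathbb B(\frac{x+y}2,\kappa\|x-y\|^p)\subset C$.

For a locally Lipschitz map $F$ and a unit vector $v$, put

$$Q_F(z,v)=\liminf_{t\downarrow0}\frac{\langle F(z+tv)-Fz,v\rangle}{t},\qquad \operatorname{lip}F(z)=\limsup_{z'\to z}\frac{\|Fz'-Fz\|}{\|z'-z\|}.$$

Then $Q_{F+G}\ge Q_F+Q_G$. For a locally Lipschitz scalar function $\sigma\ge0$ we have

$$Q_{\sigma F}(z,v)\ge\sigma(z)Q_F(z,v)+\liminf_{t\downarrow0}\frac{\sigma(z+tv)-\sigma(z)}{t}\langle Fz,v\rangle.\tag{4}$$

The next two lemmas are nonsmooth variants of the first-order criteria for generalized monotonicity in [5].

**Lemma 2.1.** *Let $A$ be pseudomonotone and $L$-Lipschitz near $x$, and let $\|v\|=1$. Then*

$$Q_A(x,v)\ge-2L\,\frac{|\langle Ax,v\rangle|}{\|Ax\|},$$

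*where the quotient is read as $0$ if $Ax=0$.*

**Proof:** If $Ax=0$, this follows from Definition 2.1. Otherwise let $w$ be the orthogonal projection of $v$ onto $(Ax)^\perp$, so that $\|w\|\le1$ and $\|v-w\|=|\langle Ax,v\rangle|/\|Ax\|$. For small $t>0$,

$$\begin{aligned}\langle A(x+tv)-Ax,v\rangle={}&\langle A(x+tw),w\rangle+\langle A(x+tw)-Ax,v-w\rangle\\&+\langle A(x+tv)-A(x+tw),v\rangle.\end{aligned}$$

The first term is nonnegative by pseudomonotonicity. Each of the other two is at least $-Lt\|v-w\|$. □

**Lemma 2.2.** *Let $K$ be closed and convex, and let $F:H\to H$ be continuous on $H$ and pseudomonotone on $K$. Suppose that, for every unit vector $v$:*

*(a) if $z\notin K$ and $\langle Fz,v\rangle=0$, then $\langle F(z+tv),v\rangle>0$ for all small $t>0$;*

*(b) if $z\in K$, $Fz=0$ and $z+tv\notin K$ for all $t>0$, then $\langle F(z+tv),v\rangle\ge0$ for all small $t>0$.*

*Then $F$ is pseudomonotone on $H$.*

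**Proof:** Otherwise there are $x$, a unit vector $v$ and $T>0$ such that $\varphi(t)=\langle F(x+tv),v\rangle$ satisfies $\varphi(0)\ge0>\varphi(T)$. Moving $x$ to the last zero before $T$, we may assume that $\varphi(0)=0$ and $\varphi<0$ on $(0,T]$.

By (a), $x\in K$. Pseudomonotonicity on $K$ and convexity give $x+tv\notin K$ for all $t>0$. Hence $Fx\ne0$ by (b).

Let $\bar v$ be the unit vector in the direction $v+\varepsilon Fx$. For small $\varepsilon>0$, the function $\bar\varphi(t)=\langle F(x+t\bar v),\bar v\rangle$ satisfies $\bar\varphi(0)>0>\bar\varphi(T)$. Let $t_0$ be its last zero in $(0,T)$. Then $x+t_0\bar v\in K$ by (a), so (2) gives $\bar\varphi(t_0)>0$. This is a contradiction. □

Condition (a) holds if $Q_F(z,v)>0$ whenever $z\notin K$ and $\langle Fz,v\rangle=0$. Both (a) and (b) survive multiplication of $F$ by a positive function.

The following property of strongly convex sets is known [2, 16]. We include the short proof.

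**Lemma 2.3.** *Let $K\ne\emptyset$ be an intersection of closed balls of radius $R$. For $z\notin K$ and $\|v\|=1$,*

$$Q_{I-P_K}(z,v)\ge\frac{d_K(z)}{R+d_K(z)}.$$

**Proof:** For $x,y\in K$ and $t\in(0,1)$, each defining ball contains the ball with centre $x+t(y-x)$ and radius $t(1-t)\|x-y\|^2/(2R)$. Letting $t\downarrow0$ gives $\langle n,x-y\rangle\ge\|x-y\|^2/(2R)$ for every unit normal $n$ at $x$.

For $z,z'\notin K$, put $a=P_Kz'-P_Kz$, $b=z'-z-a$ and $\bar d=(d_K(z)+d_K(z'))/2$. The preceding inequality yields $\langle b,a\rangle\ge\bar d\|a\|^2/R$. By the Cauchy–Schwarz inequality,

$$\langle b,z'-z\rangle\ge\|b\|^2+\frac{\bar d}R\|a\|^2\ge\frac{\bar d}{R+\bar d}\|z'-z\|^2.$$

Take $z'=z+tv$ and let $t\downarrow0$. □

## 3 Lipschitz Extensions

In this section $C$ is bounded, and $A$ is pseudomonotone and $L$-Lipschitz on $C_\delta$ for some $\delta>0$. Put $m=\sup_C\|A\|$.

**Construction 3.1.**

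**Initialization:** *Choose $x_0\in C$ and $r>0$ with $C_\delta\subset\mathbb B(x_0,r)$. Choose $\delta_1\in(0,\delta)$ and $\sigma>0$. Set $c=(\delta^2-\delta_1^2)/4$ and $k=2c/r^2$.*

**Step 1.** *Define*

$$\psi(z)=d_C(z)^2+\tfrac k2\|z-x_0\|^2-\delta_1^2-c.$$

**Step 2.** *Define*

$$Gz=\min\{1,(2-\psi(z)/c)_+\}\,\|Az\|^2Az,$$

*with $Gz=0$ when $\psi(z)\ge2c$. Let $L_G$ be a Lipschitz constant of $G$, choose $M>\max\{64L^3/k^2,\ L_G/(ck)\}$, and set*

$$Fz=Gz+M\min\{\psi(z)_+,c\}\,\nabla\psi(z).$$

**Step 3.** *With $\chi=(1-d_C/\delta_1)_+$, set*

$$\tilde A=\chi A+\sigma(1-\chi)F,$$

*where $\chi A$ is read as $0$ outside $C_{\delta_1}$.*

The gradient $\nabla\psi(z)=2(z-P_Cz)+k(z-x_0)$ is Lipschitz and $k$-strongly monotone. Moreover,

$$C_{\delta_1}\subset K:=\{\psi\le0\}\subset\{\psi\le2c\}\subset\operatorname{int}C_\delta.$$

Thus $A$ is evaluated only where it is defined. The cutoff factors are Lipschitz and vary only on a bounded set, so $G$ and $F$ are Lipschitz on $H$.

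**Lemma 3.1.** *The operator $F$ is pseudomonotone on $H$.*

**Proof:** On $K$ we have $F=\|A\|^2A$, which is pseudomonotone. We check the conditions of Lemma 2.2.

Let $\psi(z)>0$, $\|v\|=1$ and $\langle Fz,v\rangle=0$. Suppose first that $\psi(z)\ge c$. Since $\min\{\psi_+,c\}$ is a nondecreasing function of $\psi$, its contribution to the last term of (4) is nonnegative. Hence $Q_F(z,v)\ge Mck-L_G>0$.

Now let $0<\psi(z)<c$. Near $z$ we have $F=\|A\|^2A+M\psi\nabla\psi$. Put

$$\alpha=\|Az\|,\qquad b=|\langle Az,v\rangle|,\qquad y=|\langle\nabla\psi(z),v\rangle|.$$

By (4), Lemma 2.1 and the bound $\operatorname{lip}(\|A\|^2)(z)\le2L\alpha$,

$$Q_F(z,v)\ge M(k\psi+y^2)-4L\alpha b.\tag{5}$$

The condition $\langle Fz,v\rangle=0$ gives $\alpha^2b=M\psi y$. Since $b\le\alpha$, we have $(\alpha b)^3\le(\alpha^2b)^2$. Therefore

$$4L\alpha b\le4L\Big(\frac Mk\Big)^{2/3}(k\psi)^{2/3}(y^2)^{1/3}\le M\Big(\frac23k\psi+\frac13y^2\Big),$$

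where we used $M\ge64L^3/k^2$ and Young's inequality. By (5), $Q_F(z,v)\ge Mk\psi/3>0$. This proves (a).

For (b), let $z\in K$ and $Fz=0$, so that $Az=0$. Let $z_t=z+tv\notin K$ with $t>0$ small. Pseudomonotonicity on $C_\delta$ gives $\langle Az_t,v\rangle\ge0$, and convexity gives $t\langle\nabla\psi(z_t),v\rangle\ge\psi(z_t)-\psi(z)>0$. Hence $\langle Fz_t,v\rangle>0$. □

**Theorem 3.1.** *Let $C$ be bounded, closed and convex, and let $A$ be pseudomonotone and $L$-Lipschitz on $C_\delta$. For every $\varepsilon>0$, the parameters of Construction 3.1 can be chosen so that $\tilde A$ is pseudomonotone on $H$, agrees with $A$ on $C$, and has Lipschitz constant at most*

$$L+\frac{\sup_C\|A\|}{\delta}+\varepsilon.\tag{6}$$

**Proof:** Clearly $\tilde A=A$ on $C$. On $C_{\delta_1}$ we have

$$\tilde A=\big(\chi+\sigma(1-\chi)\|A\|^2\big)A,\qquad F=\|A\|^2A,$$

and elsewhere $\tilde A=\sigma F$. So $\tilde A$ is everywhere a positive multiple of $F$, and it is pseudomonotone by Lemma 3.1.

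At a point with $d=d_C(z)\le\delta_1$,

$$\operatorname{lip}(\chi A)(z)\le\Big(1-\frac d{\delta_1}\Big)L+\frac{m+Ld}{\delta_1}=L+\frac m{\delta_1}.$$

Thus $\chi A$ is $(L+m/\delta_1)$-Lipschitz on $H$. The map $(1-\chi)F$ is Lipschitz and does not depend on $\sigma$. Choose first $\delta_1$ close to $\delta$ and then $\sigma$ small. □

**Corollary 3.1.** *Let $C$ be bounded, closed and convex. An operator on $C$ has a Lipschitz pseudomonotone extension to $H$ if and only if it has one to $C_\delta$ for some $\delta>0$.*

**Remark 3.1.** Theorem 3.1 of [13] states that Algorithm 3.1 of that paper converges weakly to a solution of (1), provided a solution exists and the operator is Lipschitz and pseudomonotone on $H$ and sequentially weakly continuous on $C$. Replacing $A$ by $\tilde A$ changes neither (1) nor the last hypothesis. For bounded $C$, the two global hypotheses are therefore needed only on an arbitrarily thin neighbourhood $C_\delta$, if the algorithm is applied to $\tilde A$. Evaluating $\tilde A$ outside $C$ costs one projection onto $C$ and at most one value of $A$.

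## 4 Hölder Extensions

We now assume that $A$ is known only on $C$. The curvature of the boundary has to replace the neighbourhood used above.

Let $C$ be a convex body satisfying (3) with $p\ge2$, and let $A:C\to H$ be pseudomonotone and $L$-Lipschitz, with $m=\sup_C\|A\|$. After a translation, a dilation and a division of $A$ by a constant, we may assume that

$$\mathbb B(0,r)\subset C\subset\mathbb B(0,1),\qquad L\le1,\qquad m\le1.$$

The notation $X\lesssim Y$ means $X\le cY$, where $c$ depends only on $r,\kappa,p$ and on the exponent $q$ introduced below. We write $X\asymp Y$ for a two-sided bound. Put

$$\beta=1+\frac1{2p},\qquad \ell(s)=s+s^{1/p}.$$

**Lemma 4.1.** *There is a convex $C^1$ function $\phi:H\to[0,\infty)$, vanishing on $C$, whose gradient is locally Lipschitz off $C$. For $d=d_C(z)>0$ and $\|v\|=1$ it satisfies*

$$\phi(z)\asymp d^\beta,\quad \|\nabla\phi(z)\|\lesssim d^{\beta-1},\quad \operatorname{lip}\nabla\phi(z)\lesssim d^{\beta-2},\quad Q_{\nabla\phi}(z,v)\gtrsim\frac{d^\beta}{\ell(d)^2}.$$

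**Proof:** For $j\in\mathbb Z$, put $\varepsilon_j=2^j$ and $R_j=(\varepsilon_j/\kappa)^{2/p}/\varepsilon_j$. Considering separately the cases $\kappa s^p\le\varepsilon_j$ and $\kappa s^p>\varepsilon_j$, we find that $s^2\le R_j(\varepsilon_j+\kappa s^p)$ for all $s\ge0$. By (3), for $x,y\in C$ and a unit normal $n$ at $x$,

$$\|y-x+R_jn\|^2\le R_j^2+R_j\varepsilon_j\le(R_j+\varepsilon_j)^2.$$

Let $K_j$ be the intersection of the balls $\mathbb B(x-R_jn,R_j+2\varepsilon_j)$ over all such pairs $(x,n)$. Then

$$C_{\varepsilon_j}\subset K_j\subset C_{2\varepsilon_j}.$$

For the second inclusion, given $z\in K_j\setminus C$, take $x=P_Cz$ and $n=(z-x)/\|z-x\|$.

Define

$$\phi=\sum_{j\in\mathbb Z}\varepsilon_j^{\beta-2}\,h_j(d_{K_j}),\qquad h_j(s)=\int_0^s\min\{u,6\varepsilon_j\}\,du.$$

Each term is convex and $C^1$. Its gradient at $z$ is $\varepsilon_j^{\beta-2}$ times the projection of $z-P_{K_j}z$ onto $\mathbb B(0,6\varepsilon_j)$, and so has norm at most $6\varepsilon_j^{\beta-1}$. As $\beta>1$, the series and its gradient converge uniformly on bounded sets.

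On $\mathbb B(z,d/4)$ only the terms with $\varepsilon_j\le2d$ can be nonzero. This gives the upper bounds on $\phi$ and $\nabla\phi$. On the same ball, the $j$-th gradient has Lipschitz constant $\lesssim\varepsilon_j^{\beta-1}/d$. For $\varepsilon_j\ge d/16$ this follows from nonexpansiveness. For smaller $\varepsilon_j$ we have $d_{K_j}>d/2$ on the ball, and the projection onto $\mathbb B(0,6\varepsilon_j)$ is $(12\varepsilon_j/d)$-Lipschitz outside $\mathbb B(0,d/2)$. Summation gives the third estimate.

Finally, choose $j$ with $3\varepsilon_j\le d<6\varepsilon_j$. Then $\varepsilon_j\le d_{K_j}(z)<5\varepsilon_j$, so near $z$ the $j$-th term equals $\varepsilon_j^{\beta-2}d_{K_j}^2/2$. This gives $\phi(z)\gtrsim d^\beta$. The gradients of the other terms are monotone, so Lemma 2.3 yields

$$Q_{\nabla\phi}(z,v)\ge\frac{\varepsilon_j^{\beta-1}}{R_j+3\varepsilon_j}\gtrsim\frac{d^\beta}{\ell(d)^2}.\qquad\square$$

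Put $\rho=\phi^{1/\beta}$. Then $\rho\asymp d_C$, and $\rho$ is $C^1$ off $C$ with $\|\nabla\rho\|\lesssim1$. Choose $c_0\lesssim1$ with $c_0r\rho\ge2d_C$. Since $z\in(1+d_C(z)/r)C$, the point $z/(1+c_0\rho(z))$ lies in $\operatorname{int}C$ whenever $z\notin C$.

**Construction 4.1.**

**Initialization:** *Choose $q\ge2p$ and $M,N\ge1$.*

**Step 1.** *On $H$ define*

$$\lambda=1+c_0\rho,\qquad Bz=A\big(z/\lambda(z)\big),\qquad \alpha(z)=\|Bz\|.$$

**Step 2.** *Off $C$, with $\ell=\ell(\rho)$, define*

$$G=\frac{\nabla\phi}{\phi},\qquad S_1=M\rho\ell,\qquad S_2=M\ell^2\Big(\frac{N\ell}{\max\{N\ell,\alpha\}}\Big)^q,$$

$$S=S_1+S_2,\qquad F=B+SG.$$

**Step 3.** *Put $u=\alpha+\min\{\ell,1\}$ and $T=S/\rho$. Set*

$$\tilde A=\frac{u}{u+T}\,F\ \text{ off }C,\qquad \tilde A=A\ \text{ on }C.$$

The map $B$ extends $A$, is bounded by $1$, and has Lipschitz constant $\lesssim1$.

**Theorem 4.1.** *Let $C$ be a convex body that is uniformly convex of power type $p\ge2$, and let $A:C\to H$ be pseudomonotone and $L$-Lipschitz, with $m=\sup_C\|A\|$.*

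*(i) For every $\theta\in(0,1/p)$, the operator $A$ has a pseudomonotone extension $\tilde A:H\to H$ with*

$$\|\tilde Ax-\tilde Ay\|\le\Gamma(L+m)\|x-y\|^\theta\quad\forall x,y\in H.$$

*The constant $\Gamma$ depends only on $\theta,p,\kappa$, the inradius of $C$ and its diameter.*

*(ii) If $m_0:=\inf_{\partial C}\|A\|>0$, the same holds for $\theta=1/p$, with $\Gamma$ depending also on $(L+m)/m_0$.*

**Proof:** We use the normalization above. In case (i) take $q=\max\{2p,\ 2/(1/p-\theta)\}$, and in case (ii) take $q=2p$. We shall choose $N$ and then $M$. The constants in Steps 1–3 of the proof do not depend on $M$ or $N$.

**Step 1.** *Directional estimates.* Fix $z\notin C$ and a unit vector $v$, and put

$$s=\frac{\langle\nabla\rho(z),v\rangle}{\rho(z)},\qquad b=|\langle Bz,v\rangle|,\qquad \gamma=\frac{\rho\,\ell'(\rho)}{\ell(\rho)}\in\Big[\frac1p,1\Big].$$

The points $(z+tv)/\lambda(z+tv)$ and $(z+tv)/\lambda(z)$ differ by at most $c_0\rho|s|t+o(t)$. Applying Lemma 2.1 at $z/\lambda(z)$, we obtain

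$$Q_B\ge-\frac{2b}{\alpha}-c_0\rho|s|,\tag{7}$$

with $b/\alpha$ read as $0$ if $\alpha=0$. By Lemma 4.1 and (4), there is $c_1\gtrsim1$ such that

$$\langle G,v\rangle=\beta s,\qquad Q_G\ge\frac{c_1}{\ell^2}-\beta^2s^2.\tag{8}$$

Set

$$E=\frac{c_1}{\ell^2}+\frac{s^2}{2p},\qquad\text{so that}\qquad E\ge c_2\frac{|s|}{\ell},\quad c_2=\sqrt{2c_1/p}.\tag{9}$$

The derivative of $\log S_1$ along $v$ is $(1+\gamma)s$, and $1+\gamma-\beta\ge1/(2p)$. Hence (4), (8) and (9) give

$$Q_{S_1G}\ge S_1E,\qquad\text{and}\qquad c_0\rho|s|\le\tfrac14S_1E\quad\text{if }M\ge4c_0/c_2.\tag{10}$$

**Step 2.** *Condition (a) of Lemma 2.2.* Suppose that $\langle Fz,v\rangle=0$. Then

$$b=\beta S|s|.\tag{11}$$

*Case 1: $\alpha>N\ell$.* Near $z$ we have $S_2=MN^q\ell^{q+2}\alpha^{-q}$. The difference quotients of $\log S_2$ along $v$ are asymptotically $(q+2)\gamma s+O(1/\alpha)$. Since $(q+2)\gamma\ge2\ge\beta+1/(2p)$, it follows from (4) and (8) that

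$$Q_{S_2G}\ge S_2\Big(E-\frac{c_3|s|}{\alpha}\Big)$$

for some $c_3\lesssim1$. Combining this with (7), (10) and (11), and then using (9), we get

$$Q_F\ge\frac34SE-(c_3+2\beta)\frac{S|s|}{\alpha}\ge\Big(\frac34-\frac{c_3+2\beta}{c_2N}\Big)SE.$$

Fix $N\ge\max\{1,\,4(c_3+2\beta)/c_2\}$. Then $Q_F\ge SE/2>0$.

*Case 2: $\alpha\le N\ell$.* Now $S_2(z)=M\ell^2$. Since $b\le\alpha$, equation (11) gives

$$|s|\le\frac{N}{M\ell}.$$

The difference quotients of $\log S_2$ along $v$ are asymptotically $O(|s|+1/\ell)$. By (4) and (8), for some $c_4\lesssim1$,

$$Q_{S_2G}\ge M\ell^2\Big(\frac{c_1}{\ell^2}-c_4s^2-c_4\frac{|s|}{\ell}\Big)\ge Mc_1-c_4\Big(\frac{N^2}M+N\Big).$$

By (7) and (10), $Q_B+Q_{S_1G}\ge-2$. Hence $Q_F>0$ once $M$ is sufficiently large.

Off $C$, the operator $\tilde A$ is a positive multiple of $F$. It therefore satisfies (a) with $K=C$.

**Step 3.** *Condition (b) of Lemma 2.2.* Let $z\in C$ and $Az=0$, and suppose that $z_t=z+tv\notin C$ for all $t>0$. Separating this ray from $\operatorname{int}C$ gives a unit normal $n$ at $z$ with $\langle n,v\rangle\ge0$. For $y=P_Cz_t$ and $d=d_C(z_t)$, inequality (3) yields

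$$\kappa\|z-y\|^p\le\langle n,z-y\rangle\le\langle n,z_t-y\rangle\le d.$$

Thus $t\le d+(d/\kappa)^{1/p}$. Evaluating all scalar functions at $z_t$, we conclude that

$$\alpha=\|Bz_t-Bz\|\lesssim t\lesssim\ell.$$

Since $Az=0$, pseudomonotonicity gives $\langle Bz_t,z_t/\lambda-z\rangle\ge0$. Also $\|z_t-z_t/\lambda\|\le c_0\rho$. Convexity of $\phi$ gives $\langle Gz_t,z_t-z\rangle\ge1$. Consequently,

$$\langle Fz_t,z_t-z\rangle\ge-c_0\rho\alpha+M\rho\ell\ge0$$

for sufficiently large $M$. We now fix $M$. Both $M$ and $N$ depend only on $r,\kappa,p,q$.

**Step 4.** *Hölder continuity.* The map $W=\tilde A-B$ vanishes on $C$. Off $C$,

$$W=\nu\Big(\rho G-\frac Bu\Big),\qquad \nu=\frac{uT}{u+T}\le\min\{u,T\}\le2.$$

Put $\bar\rho=\min\{\rho,1\}$, and note that $u\ge\bar\rho$ and $\ell\ge\rho$. By Lemma 4.1, the maps $\rho G$ and $B/u$ are bounded, and their pointwise Lipschitz constants are $\lesssim1/\bar\rho$. The same Lipschitz bound holds for $\log u$ and $\log T$. It then holds for $\log\nu$, because $1/\nu=1/u+1/T$. Hence

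$$\|W\|\lesssim\nu,\qquad \operatorname{lip}W\lesssim\nu/\bar\rho.\tag{12}$$

We claim that $\nu\lesssim\bar\rho^{\,\theta}$. It suffices to consider $\rho\le1$, where $\ell\asymp\rho^{1/p}$ and, if $\alpha>0$,

$$T\lesssim\rho^{1/p}+\rho^{(q+2)/p-1}\alpha^{-q}.\tag{13}$$

Consider case (i). If $\alpha\le\rho^\theta$, then $u\lesssim\rho^\theta$. If $\alpha>\rho^\theta$, then (13) and $q(1/p-\theta)\ge2$ give $T\lesssim\rho^\theta$.

In case (ii), we allow the constants to depend on $m_0$. The segment from $z/\lambda$ to $z$ meets $\partial C$ and has length at most $c_0\rho$, so $\alpha\ge m_0-c_0\rho$. If $\rho\le m_0/(2c_0)$, then (13) gives $T\lesssim\rho^{1/p}$. Otherwise we use $\nu\le2$. The claim follows.

Now take $z,z'$ with $d_C(z)\ge d_C(z')$, and put $t=\|z-z'\|$. If $2t\ge\min\{d_C(z),1\}$, the first bound in (12) gives $\|Wz-Wz'\|\lesssim t^\theta$. Otherwise $d_C\ge d_C(z)/2$ on $[z,z']$, and integrating the second bound gives the same estimate.

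Since $B$ is bounded and Lipschitz, $\tilde A=B+W$ is $\theta$-Hölder. In particular it is continuous, and Lemma 2.2 shows that it is pseudomonotone. Undoing the normalization completes the proof. □

## 5 Sharpness and Illustrations

In this section $\dim H\ge3$. The lower bounds apply even if the extension is only required to be quasimonotone. They rest on the following consequence of Definition 2.1. If $\tilde A$ is quasimonotone, then

$$\langle\tilde Ay_\pm,z-y_\pm\rangle>0\ \text{ for both signs}\quad\Longrightarrow\quad\Big\langle\tilde Az,\ z-\frac{y_++y_-}2\Big\rangle\ge0.\tag{14}$$

Fix orthonormal vectors $e,n,f$ and a point $o$. Use the coordinates

$$\xi=\langle z-o,e\rangle,\qquad \eta=\langle o-z,n\rangle,\qquad \zeta=\langle z-o,f\rangle.$$

On the half-space $\Pi=\{\eta\ge0\}$ define

$$Jz=\operatorname{sgn}(\xi)\min\{|\xi|,\eta\}\,e+(|\xi|-\eta)_+\,n,\qquad A_\Lambda=f+\Lambda J\quad(\Lambda>0).$$

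The map $J$ is continuous and piecewise affine, with derivative of norm at most $2$. The quadratic form of its derivative is $\langle v,e\rangle^2$ where $|\xi|<\eta$, and $\langle v,n\rangle^2$ where $|\xi|>\eta$. Hence $A_\Lambda$ is monotone and $2\Lambda$-Lipschitz on $\Pi$. Since $\|A_\Lambda\|\ge1$, the normalized operator $\hat A_\Lambda=A_\Lambda/\|A_\Lambda\|$ is pseudomonotone and $2\Lambda$-Lipschitz. Both operators equal $f$ where $\xi=0$.

**Lemma 5.1.** *Let $y_\pm=o\pm ae-\eta_\pm n$ with $0\le\eta_\pm\le h\le a$, and let $\bar y$ be their midpoint. Let $t,s>0$ satisfy*

$$\Lambda\big((a-h)t-h^2\big)>s,\tag{15}$$

*and put $z=o+tn-sf$. If a quasimonotone operator $\tilde A$ agrees with positive multiples of $A_\Lambda$ at $y_\pm$, then*

$$\|\tilde Az-f\|\ge\frac{s}{\|z-\bar y\|}.\tag{16}$$

*In particular, if $\Lambda=1$, $a>0$, $h\le a/4$, $t\ge h$, $t>0$ and $s=at/3$, then*

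$$\|\tilde Az-f\|\ge\frac a{6+a},\qquad \|z-\bar y\|\le\Big(2+\frac a3\Big)t.\tag{17}$$

**Proof:** A direct computation gives

$$\langle A_\Lambda y_\pm,z-y_\pm\rangle=\Lambda\big((a-\eta_\pm)t-\eta_\pm^2\big)-s>0.$$

By (14), $\langle\tilde Az-f,z-\bar y\rangle\ge-\langle f,z-\bar y\rangle=s$, which proves (16).

In the special case, $(a-h)t-h^2\ge at/2>s$, so (15) holds. Also $\|z-\bar y\|\le t+h+s$. This gives (17). □

**Theorem 5.1.** *(i) Theorem 3.1 becomes false if (6) is replaced by $c_1L+c_2\sup_C\|A\|/\delta+\varepsilon$, for any constants $c_1>0$ and $c_2<1$.*

*(ii) There are a half-space $C$ and an operator $A$, monotone and Lipschitz on $C_1$, such that $A|_C$ has no uniformly continuous quasimonotone extension to $H$.*

**Proof:** (i) Fix $\tau\in(0,1)$ and put $\Lambda=2/\tau^2$. Let

$$C=\{o+\xi e-\eta n+\zeta f:\ |\xi|\le1,\ |\zeta|\le1,\ \delta\le\eta\le1\},\qquad A=\hat A_\Lambda.$$

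Then $C_\delta\subset\Pi$, $L\le4/\tau^2$ and $\sup_C\|A\|=1$.

Apply Lemma 5.1 with $a=1$, $\eta_\pm=h=\delta$, $t=\tau\delta$ and $s=\delta/\tau$. Condition (15) holds for small $\delta$. The point $y=o-\delta n-sf$ then belongs to $C$, with $Ay=f$ and $\|z-y\|=(1+\tau)\delta$. By (16), every quasimonotone extension has Lipschitz constant at least

$$\frac{1}{(1+\tau)\sqrt{1+\tau^2(1+\tau)^2}}\cdot\frac1\delta.$$

Choose $\tau$ so small that the first factor exceeds $c_2$, and then let $\delta\downarrow0$.

(ii) Take $C=\{\eta\ge1\}$ and $A=J+\zeta f$ on $C_1=\Pi$. Let $\tilde A$ be a quasimonotone extension of $A|_C$. For real $\zeta_0,\zeta_1$ and $a\ge1$, put

$$z=o+n+\zeta_0f,\qquad y_\pm=o\pm ae-n+\zeta_1f.$$

Then $\langle Ay_\pm,z-y_\pm\rangle=a-2+\zeta_1(\zeta_0-\zeta_1)$, which is positive for large $a$. By (14),

$$\langle\tilde Az,\,2n+(\zeta_0-\zeta_1)f\rangle\ge0\quad\forall\zeta_1\in\mathbb R.$$

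Hence $\langle\tilde Az,f\rangle=0$. On the other hand, $A(z-2n)=\zeta_0f$. The increment of $\tilde A$ over distance $2$ is therefore at least $|\zeta_0|$, which is arbitrary. This excludes uniform continuity on $H$. □

**Theorem 5.2.** *Let $C$ be a convex body in $H$, with $\dim H\ge3$.*

*(i) If $\partial C$ contains a nondegenerate segment, some monotone Lipschitz operator on $C$ has no continuous quasimonotone extension to any neighbourhood of $C$.*

*(ii) If $C$ is a ball, some monotone Lipschitz operator on $C$ has no quasimonotone extension to a neighbourhood of $C$ that is Hölder continuous with exponent greater than $1/2$.*

*(iii) For $\theta\in(0,1]$, the following are equivalent:*

- *(a) There is $\Gamma$ such that every $2$-Lipschitz pseudomonotone $A:C\to H$ with $\|Ax\|\equiv1$ has a pseudomonotone extension to $H$ that is $\theta$-Hölder with constant $\Gamma$.*
- *(b) The same holds with quasimonotone extensions.*
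- *(c) $\theta\le1/2$, and $C$ is uniformly convex of power type $1/\theta$.*

**Proof:** (i) Let the segment be $[o-ae,o+ae]$, and let $n$ be a unit normal at $o$. Then $n\perp e$ and $C\subset\Pi$. Choose a unit vector $f$ orthogonal to both, and take $A=A_1$. Apply (17) with $h=0$ and $t\downarrow0$. We obtain points $z\to o$ with $\|\tilde Az-Ao\|\ge a/(6+a)$.

(ii) We may take $C=\mathbb B(0,1)$, $o=n$ and $A=A_1$. For $0<a\le1/4$, apply (17) with $y_\pm=\sqrt{1-a^2}\,n\pm ae$ and $t=h=a^2$. This gives

$$\|\tilde Az-\tilde A\bar y\|\ge a/7,\qquad \|z-\bar y\|\le3a^2.$$

Let $a\downarrow0$.

(iii) Theorem 4.1(ii) shows that (c) implies (a), and (a) trivially implies (b). Assume (b), and put $D=\operatorname{diam}C$. Let $x\ne y$ be points of $C$, let $n$ be a unit normal at $x$, and put $h=\langle n,x-y\rangle$.

If $h\ge\|x-y\|/10$, then $h\ge\|x-y\|^{1/\theta}/(10D^{1/\theta-1})$. Otherwise write $y-x=2ae-hn$ with a unit vector $e\perp n$ and $a>0$. Then $a\ge\frac25\|x-y\|$ and $h\le a/4$. Take $o=x+ae$, $y_-=x$, $y_+=y$, a unit vector $f$ orthogonal to $e$ and $n$, and $A=\hat A_1$. By (b) and (17),

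$$\frac a{6+D}\le\Gamma\big((2+D)t\big)^\theta\quad\forall t>h.$$

Letting $t\downarrow h$, we obtain (3) with $p=1/\theta$ and a constant $\kappa$ independent of $x,y,n$.

It remains to show that $p\ge2$. Assume that $0\in\operatorname{int}C$, and let $r=\operatorname{dist}(0,\partial C)$. Choose $x_i\in\partial C$ with $\|x_i\|\to r$, unit normals $n_i$ at $x_i$, and unit vectors $e_i\perp n_i$. Since $\langle n_i,x_i\rangle\ge r$, we have $x_i-rn_i\to0$. Apply (3) to $x_i$ and $r(n_i\cos t+e_i\sin t)\in C$. In the limit,

$$r(1-\cos t)\ge\kappa\big(2r\sin(t/2)\big)^p.$$

Letting $t\downarrow0$ gives $p\ge2$. □

Theorems 4.1(i) and 5.2(iii) together identify the critical exponent for the full class of operators.

**Corollary 5.1.** *Let $C$ be a convex body with $\dim H\ge3$, and let $p(C)\in[2,\infty]$ be the infimum of its power types. Consider the exponents $\theta\in(0,1]$ for which there is $\Gamma$ such that every $L$-Lipschitz pseudomonotone $A:C\to H$ has a pseudomonotone $\theta$-Hölder extension to $H$ with constant $\Gamma(L+\sup_C\|A\|)$. Their supremum is $1/p(C)$. If $p(C)=\infty$, there are no such exponents.*

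We finish with two examples from optimization.

**Example 5.1.** The experiments in [13] minimize

$$g(x)=\frac{x^TPx+a^Tx+c}{b^Tx+d}$$

over a polytope $C\subset\mathbb R^m_+$ containing the origin. Here $P$ is positive semidefinite, $b$ has positive entries and $d>0$. The operator $A=\nabla g$ is smooth and pseudomonotone on $\{b^Tx+d>0\}$, but it is undefined on the bounding hyperplane. That hyperplane meets $C_{\operatorname{diam}C}$ whenever $d\le\|b\|\operatorname{diam}C$.

Theorem 3.1 applies in all cases, with $\delta=d/(2\|b\|)$. It produces an operator that defines the same VI and satisfies all hypotheses of [13, Theorem 3.1].

**Example 5.2.** The obstruction of Theorem 5.2(i) already occurs when one minimizes $x_2$ subject to $x_1^2+x_2^2\le1$. With multiplier $x_3$, the saddle operator of the Lagrangian is

$$Ax=(2x_1x_3,\ 1+2x_2x_3,\ 1-x_1^2-x_2^2).$$

It is polynomial, and monotone on $C=[-1,1]^2\times[0,1]$.

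Let $y_\pm=(\pm1,0,0)$ and $w=(0,1,-2)$. For $t>0$ we have $\langle Ay_\pm,tw-y_\pm\rangle=t>0$. By (14), every quasimonotone extension satisfies $\langle\tilde A(tw),w\rangle\ge0$. However, $\langle A(0),w\rangle=-1$. Thus $A|_C$ has no continuous quasimonotone extension to any neighbourhood of $C$.

## 6 Conclusions

For a bounded feasible set, a Lipschitz pseudomonotone operator extends to the whole space within the same class exactly when it extends to some uniform neighbourhood. Without such a neighbourhood, and in dimension at least three, the critical Hölder exponent on a convex body is determined by its power type, and flat boundary pieces can rule out continuity. The global hypotheses used for subgradient extragradient methods can thus be met after extension for smooth fractional programs on compact sets. No extension can meet them for the simple Lagrangian problem of Example 5.2.

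Three cases are not settled here. We do not know whether the endpoint $\theta=1/p$ is always attained when $\inf_{\partial C}\|A\|=0$. We do not know whether continuous extensions always exist on strictly convex bodies having no power type. Finally, our lower bounds use three dimensions, and the planar theory may be different.

## References

1. Azagra, D., Mudarra, C.: Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc. Lond. Math. Soc. **114**, 133–158 (2017)

2. Balashov, M.V., Golubev, M.O.: About the Lipschitz property of the metric projection in the Hilbert space. J. Math. Anal. Appl. **394**, 545–551 (2012)

3. Boţ, R.I., Csetnek, E.R., Vuong, P.T.: The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. Eur. J. Oper. Res. **287**, 49–60 (2020)

4. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)

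5. Crouzeix, J.-P., Ferland, J.A.: Criteria for differentiable generalized monotone maps. Math. Program. **75**, 399–406 (1996)

6. De Bernardi, C.A., Veselý, L.: On extension of uniformly continuous quasiconvex functions. Proc. Amer. Math. Soc. **151**, 1705–1716 (2023)

7. Drori, Y.: On the properties of convex functions over open sets. J. Convex Anal. **27** (2020)

8. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. **10** (2003)

9. Karamardian, S., Schaible, S.: Seven kinds of monotone maps. J. Optim. Theory Appl. **66**, 37–46 (1990)

10. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)

11. Peng, J.-W., Luo, J.-J., Adamu, A.: A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370 (2026)

12. Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271 (2020)

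13. Thong, D.V., Vuong, P.T.: Improved subgradient extragradient methods for solving pseudomonotone variational inequalities in Hilbert spaces. Appl. Numer. Math. **163**, 221–238 (2021)

14. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)

15. Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Amer. J. Math. **67**, 83–93 (1945)

16. Vial, J.-P.: Strong convexity of sets and functions. J. Math. Econom. **9**, 187–205 (1982)

17. Yan, M.: Extension of convex function. J. Convex Anal. **21**, 965–987 (2014)
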